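# Stateless Partially Personalized Federated Learning: Every Round Costs a Full Solve

Claude

*Autonomous unpublished manuscript*

**Abstract.** In partially personalized Federated Learning, clients train some parameters together and keep the rest private. Clients without persistent storage refit their private parameters from scratch in every round. We prove that no algorithm can avoid this repetition, and we determine its cost up to constant factors. For smooth convex losses, the number of sequential gradient calls needed for accuracy $\varepsilon$ rises from $O(\varepsilon^{-1/2})$ to $\Theta(\varepsilon^{-1})$. With stochastic gradients it rises from $O(\varepsilon^{-2})$ to $\Theta(\varepsilon^{-5/2})$. Both results hold even when one shared parameter is optimal for all clients. For strongly convex losses and small $\varepsilon$, the cost rises from $O(\sqrt\kappa\log\frac1\varepsilon)$ to $\Theta(\kappa\log^2\frac1\varepsilon)$. The lower bounds cover arbitrary randomized algorithms in high dimension, and they persist when clients may keep a number of bits proportional to the private dimension $d$. Our main tool is a sharp exchange law between memory and computation: one gradient is worth about $2d/\sqrt\kappa$ nats of advice.

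## 1 Introduction

Federated Learning (FL) trains a model on data that remain with many clients. When these data differ, it is common to share only a part $\theta\in\mathbb R^p$ of the model and to let client $m$ fit a private part $w_m\in\mathbb R^d$. Clients with storage can treat this as a single optimization problem:

$$\min_{\theta,w_1,\dots,w_M}\ \frac1M\sum_{m=1}^M f_m(\theta,w_m).\qquad\text{(Stateful clients)}$$

In cross-device FL, clients usually keep nothing between rounds [13], and their private parameters cannot be left on the server. The algorithm then has to work with

$$\min_\theta\ \varphi(\theta)=\frac1M\sum_{m=1}^M\varphi_m(\theta),\qquad \varphi_m(\theta)=\inf_w f_m(\theta,w).\qquad\text{(Stateless clients)}$$

The two problems have the same optimal $\theta$. We show that their complexities are very different.

### 1.1 Motivation and formulation

Mishchenko, Islamov, Gorbunov and Horváth [17] call the problem *overpersonalized* if one $\theta^*$ minimizes every $\varphi_m$. In their stateless method, Fine-tuning Followed by Global Gradient (FFGG), each client fits $w$ anew and returns a gradient in $\theta$. With order $\kappa\log R$ local steps in each of $R$ rounds, where $\kappa$ is the condition number in $w$, FFGG matches the rate of gradient descent. In this sense overpersonalization removes the slowdown caused by heterogeneous data.

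This guarantee counts rounds, and every round contains a complete local solve. A better algorithm might do much less. It could use cheap rounds most of the time, correct their bias by extrapolation or randomization, take local steps in $\theta$, or keep a small sketch of $w$. We ask whether any such idea helps in the worst case.

### 1.2 Our objective

We seek the optimal *time*, that is, the number of sequential gradient calls. Let $L$ be the smoothness constant, $D$ a bound on the solution, $\sigma^2$ the gradient variance, and $\Lambda=LD^2/\varepsilon$.

| Setting | Rounds $R_*$ | Local calls $\tau_*$ | Bits $B_*$ | Stateless time (tight) | Time with state, or with identical clients |
|---|---|---|---|---|---|
| I. Convex, overpersonalized | $\sqrt\Lambda$ | $\sqrt\Lambda+\frac{\sigma^2D^2}{\varepsilon^2}$ | $d$ | $\Lambda+\sqrt\Lambda\,\frac{\sigma^2D^2}{\varepsilon^2}$ | $O\big(\sqrt\Lambda+\frac{\sigma^2D^2}{\varepsilon^2}\big)$ |
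| II. Also strongly convex in $w$ | $\sqrt\Lambda$ | $\sqrt\kappa\log\Lambda$ | $d\log\Lambda$ | $\sqrt{\Lambda\kappa}\log\Lambda$ | $O(\sqrt\Lambda)$ |
| III. Jointly strongly convex | $\sqrt\kappa\log\Lambda$ | $\sqrt\kappa\log\Lambda$ | $d\log\Lambda$ | $\kappa\log^2\Lambda$ | $O(\sqrt\kappa\log\Lambda)$ |

*Table 1. Summary of the results. Gradients are exact in Settings II and III.*

Our findings are as follows.

1. **Local training is necessary.** A stateless algorithm needs $\Omega(R_*)$ rounds that *each* contain $\Omega(\tau_*)$ local calls. Short rounds cannot replace long ones.
2. **The bounds are attained.** In Settings II and III, accelerating both loops of FFGG is optimal, including the logarithm in its number of local steps. For Setting I we give a different method.
3. **Overpersonalization does not remove the computational cost of heterogeneity.** Statelessness alone and heterogeneity alone both allow the time in the last column. In Setting I with exact gradients, the two together square it, which cancels the whole benefit of acceleration.
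4. **A small state does not help.** The lower bounds hold until clients carry $\Omega(B_*)$ bits from round to round.

### 1.3 Compressed warm starts

The last point rests on a question about ordinary optimization. Suppose that an adviser who knows the minimizer gives us $B$ bits, and we then evaluate $n$ gradients. The obvious strategy is to quantize the minimizer and refine it by an accelerated method. We prove that for quadratics in high dimension, nothing is better. The optimal error is of order

$$2^{-B/d}\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^n,$$

with both exponents asymptotically exact.

### 1.4 Related work

**Partial personalization.** Pillutla et al. [20] analyze methods that store the private parameters, and Hanzely et al. [12] give optimal accelerated methods of that kind. Federated Reconstruction [21] and FFGG [17] are stateless. We know of no published lower bound that separates the two families.

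**Lower bounds in FL.** The chain whose links alternate between clients is due to Arjevani and Shamir [1]. Recent lower bounds also cover clients with a common minimizer [19, 24]. These results do not involve forgetting. A bound that applies to stateful methods cannot exceed the last column of Table 1. Our construction borrows random rotations and flat zones from [25], smoothing by infimal convolution from [11], and the idea of a wall that blocks distant queries from [4].

**Warm starts and memory.** Grazzi et al. [10] show that cold starts can give near-optimal sample complexity in stochastic bilevel problems with a contractive inner problem. The work [27] studies stored warm starts that are refined by gradient steps. Marsden et al. [16] show that very accurate nonsmooth optimization with few queries needs superlinear memory. In our problem, nearly linear memory suffices, and memory is restricted only between rounds.

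**Quadratic minimization.** Lower bounds for randomized algorithms without advice appear in [3, 7]. Our rotation lemma is a simple relative of the block Krylov reduction of [5], and our choice of spectrum follows the potential theory of matrix iterations [9]. Advice requires a much stronger conclusion than these works need: the success probability must be exponentially small in $d$, with the right exponent.

**Splitting methods.** Our server update is Spingarn's method of partial inverses [23], and our local solver is accelerated stochastic dual averaging [14, 26]. The way their errors cancel is related to [15, 22].

## 2 Theory

**Notation.** We write $\nabla_1$ and $\nabla_2$ for the gradients in $\theta$ and $w$. The letters $c$ and $C$ denote small and large positive universal constants. The *error* of $\hat\theta$ is $\varphi(\hat\theta)-\min\varphi$. A *call* by client $m$ at any point returns the value of $f_m$ and its gradient. The gradient carries fresh noise with mean zero and second moment at most $\sigma^2$.

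**Assumption 1.** Each $f_m$ is convex with an $L$-Lipschitz gradient on $\mathbb R^p\times\mathbb R^d$. The stateful problem has a solution with $\|\theta^*\|\le D$ and $\|w_m^*\|\le D$ for all $m$.

**Assumption 2.** The point $(\theta^*,w_m^*)$ minimizes $f_m$ for every $m$.

We consider three settings.

- **Setting I:** Assumptions 1 and 2 hold.
- **Setting II:** in addition, each $f_m$ is $\mu$-strongly convex in $w$, and $\sigma=0$. These problems satisfy the hypotheses under which FFGG is analyzed in [17].
- **Setting III:** Assumption 1 holds, each $f_m$ is jointly $\mu$-strongly convex, and $\sigma=0$. We drop Assumption 2, since it would let each client find $\theta^*$ alone.

Throughout, $\Lambda=LD^2/\varepsilon\ge C$. In Settings II and III we also take $\kappa=L/\mu\ge12$ and $\Lambda\ge\kappa^2$.

**Definition 1.** An *algorithm* runs for a fixed number of rounds. In each round, the server sends every client a message, and the client runs a *session*. A session depends only on the round, the client's identity and the message. It uses fresh randomness, makes adaptive calls (possibly none), and returns an arbitrary reply. The server has unlimited memory and computation, and finally outputs $\hat\theta$.

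A round costs the largest number of calls made in one of its sessions, and at least one. The *time* is the total cost of all rounds. We let $W\ge2$ bound both the number of sessions and the number of calls per session.

Definition 1 includes stateful methods, because a client can upload its memory and receive it back. It could even hide $w$ in the low-order digits of $\theta$. Statelessness must therefore limit information. For an orthogonal $d\times d$ matrix $Q$, let $f^Q$ be the problem with losses $f_m(\theta,Qw)$ and correspondingly rotated noise. It has the same $\varphi$ as $f$.

**Definition 2.** An algorithm is *$B$-stateless* if each message to a client is a pair $(J,S)$ with the following properties.

1. The state $S$ is an arbitrary string of $B$ bits.
2. The part $J$ has unlimited size but reveals little about the private coordinates. For every problem $f$ in the setting, when the algorithm runs on $f^Q$ with uniformly random $Q$, the list $\mathbf J$ of all these parts has mutual information $I(Q;\mathbf J)\le B$ bits.

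**Example 1.** FFGG, Local FFGG [17] and Federated Reconstruction are $0$-stateless if the client starts from $w=0$ or from its own isotropic random vector, and uses a rotation-equivariant solver. SGD, momentum methods and conjugate gradients are such solvers. The law of $\mathbf J$ then does not depend on $Q$, whatever the server does.

**Example 2.** Any method is $B$-stateless if what a client stores and downloads in one round fits in $B$ bits. Uploads are unrestricted, and the local solver may be Adam or anything else.

**Example 3.** Any method whose clients store nothing and upload $B$ bits in total is $B$-stateless, by data processing. Downloads are unrestricted.

All proofs are in the appendices.

### 2.1 Every round costs a full solve

**Theorem 1.** *Fix one of the three settings and an even $M\ge2$, and take $R_*,\tau_*,B_*$ from Table 1. Let $p,d\ge(\Lambda\tau_*)^C\log W$ and $B\le cB_*$. For every $B$-stateless algorithm, there is a problem in the setting on which, with probability at least $2/3$, one of the following holds:*

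- *the error exceeds $\varepsilon$;*
- *at least $cR_*$ rounds each contain a session with at least $c\tau_*$ calls.*

Since $W$ enters only through its logarithm, even exponentially many short rounds do not help. Moreover, the optimal $w$ in our hard problems does not depend on $\theta$. A client with storage would compute it once.

The hard loss is a smoothed version of

$$\max\{\text{chain}_m(\theta),\ \text{wall}(\theta)+\text{lock}(w)\}.$$

The chain hides a sequence of directions, which odd and even clients must discover in turn. Until $w$ is nearly optimal, the lock makes the second term the larger one, so the chain is invisible.

The difficulty is that a lock that is hard to open can contribute only $O(\varepsilon)$ to the loss, while the chain can be far larger at badly chosen $\theta$. The wall closes this gap. It is built from the total variation of the hidden coordinates, dominates the chain everywhere up to $O(\varepsilon)$, and reveals no new direction. Each new direction then requires opening the lock again.

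### 2.2 Algorithms that match the bound

In Setting I, the optimal $w$ may be unstable or may not exist for a given $\theta$, and an accelerated outer loop accumulates local errors. The following method avoids both problems. Put $a_k=k(k+1)/2$.

> **Algorithm 1: Stateless splitting**
>
> **Input:** $R\ge2$, $\tau\ge1$. Set $\beta=\max\{4L,\ \sigma\sqrt{2\tau^3}/D\}$, $b=\beta/a_\tau$, and $z_m^0=0\in\mathbb R^p$.
>
> **For** $r=0,\dots,R-1$:
>
> 1. Client $m$ receives $z_m^r$. It runs Algorithm 2 with $h=f_m$, $x_0=(z_m^r,0)$ and $\psi(\theta,w)=\frac{(R-1)b}{2}\|\theta-z_m^r\|^2$.
> 2. It returns the $\theta$-part $\theta_m^r$ of $x_\tau$ and the $\theta$-part $g_m^r$ of $\frac1{R\beta}\sum_{k\le\tau}kG_k$.
> 3. The server sets $z_m^{r+1}=z_m^r-(\theta_m^r-\bar\theta^r)-\bar g^r$, where bars denote averages over clients.
>
> **Output:** $\hat\theta=\frac1R\sum_r\bar\theta^r$.

> **Algorithm 2: Accelerated dual averaging**
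>
> **Input:** $h,\psi,\beta$ and $x_0=u_0$.
>
> **For** $k=1,\dots,\tau$:
>
> 1. Set $y_k=(a_{k-1}x_{k-1}+ku_{k-1})/a_k$ and obtain a stochastic gradient $G_k$ of $h$ at $y_k$.
> 2. Set $u_k=\arg\min_x\big\{\sum_{i\le k}i\langle G_i,x\rangle+a_k\psi(x)+\frac\beta2\|x-x_0\|^2\big\}$.
> 3. Set $x_k=(a_{k-1}x_{k-1}+ku_k)/a_k$.

The server keeps one vector of shared parameters for each client and receives no private parameters.

**Theorem 2.** *In Setting I, Algorithm 1 is $0$-stateless and satisfies*

$$\mathbb E\varphi(\hat\theta)-\min\varphi\le\frac{12LD^2}{R^2}+\frac{96LD^2}{\tau^2}+\frac{34\sigma D}{\sqrt\tau}.$$

*In Settings II and III, FFGG with both loops accelerated (and with outer restarts in Setting III) is $0$-stateless. It reaches error $\varepsilon$ in $O(R_*)$ rounds of $O(\tau_*)$ calls.*

**Corollary 1.** *For even $M$, sufficiently large dimensions and $B\le cB_*$, the optimal time in which a $B$-stateless algorithm reaches error $\varepsilon$ with probability $1/2$ is $\Theta(R_*\tau_*)$. In Setting I, the minimax expected error with $R$ rounds of $\tau$ calls is*

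$$\Theta\Big(\min\Big\{LD^2,\ \frac{LD^2}{R^2}+\frac{LD^2}{\tau^2}+\frac{\sigma D}{\sqrt\tau}\Big\}\Big).$$

The noise term contains neither $R$ nor $M$. In the worst case, stateless clients cannot average out their noise over rounds or over one another.

### 2.3 How much memory is enough

**Theorem 3.** *Let $\kappa\ge4$, $\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$, $n\ge1$, $\alpha\in(0,\frac12]$ and $d\ge Cn^4\alpha^{-2}\log\kappa$. Consider quadratics on $\mathbb R^d$ with Hessian spectrum in $[1/\kappa,1]$ and minimizer in the unit ball. A randomized method receives $B$ bits of advice, which may depend arbitrarily on the quadratic, and then makes $n$ exact calls. The best distance $\delta$ to the minimizer that it can guarantee with probability $1/2$ satisfies*

$$\tfrac18\,\rho^n\,2^{-\frac{B+1}{(1-\alpha)d}}\ \le\ \delta\ \le\ 6\,\rho^n\,2^{-B/d}.$$

One gradient is thus worth $d\log(1/\rho)\approx2d/\sqrt\kappa$ nats. Even for $B=0$, the theorem sharpens what was known for randomized algorithms. For large $\kappa$ and $\delta\to0$, it gives the optimal leading term $\frac12\sqrt\kappa\log\frac1\delta$, where [7, Theorem 1.3] gives the constant $\frac14$.

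The next statement follows from standard accelerated methods. It supplies the comparison in Table 1.

**Proposition 1.** *The time in the last column of Table 1 is achieved by:*

1. *an algorithm with unrestricted state;*
2. *a $0$-stateless algorithm, if all $f_m$ are equal;*
3. *an $O(d\log(M\Lambda))$-stateless algorithm, if $\sigma=0$ and $p\le d$.*

For fixed $M$ and $p\le d$, the threshold $B_*$ is therefore optimal up to a constant in Settings II and III. In Setting I with exact gradients, it is optimal up to a factor $\log\Lambda$.

## 3 Conclusion

The complexity of stateless partial personalization is the number of rounds multiplied by the cost of a local solve from scratch. This justifies the double-loop design of existing methods. It also shows that a common optimal $\theta$ does not make heterogeneous clients as cheap to train as identical ones.

Our lower bounds use high dimension and losses that are not quadratic. It would be useful to know whether least squares allows cheaper stateless training. We have also left open the stochastic versions of Settings II and III, and the optimal total work when only a few of many clients are sampled.

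## References

[1] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

[2] K. Ball. An elementary introduction to modern convex geometry. *Flavors of Geometry*, 1997.

[3] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.

[4] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. NeurIPS, 2019.

[5] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. *J. ACM*, 2024.

[6] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

[7] M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[8] O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 2014.

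[9] T. Driscoll, K.-C. Toh, L. Trefethen. From potential theory to matrix iterations in six steps. *SIAM Review*, 1998.

[10] R. Grazzi, M. Pontil, S. Salzo. Bilevel optimization with a lower-level contraction: optimal sample complexity without warm-start. *JMLR*, 2023.

[11] C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.

[12] F. Hanzely, B. Zhao, M. Kolar. Personalized federated learning: a unified framework and universal optimization techniques. *TMLR*, 2023.

[13] P. Kairouz et al. Advances and open problems in federated learning. *Found. Trends Mach. Learn.*, 2021.

[14] G. Lan. An optimal method for stochastic composite optimization. *Math. Program.*, 2012.

[15] G. Lan, S. Lee, Y. Zhou. Communication-efficient algorithms for decentralized and stochastic optimization. *Math. Program.*, 2020.

[16] A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.

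[17] K. Mishchenko, R. Islamov, E. Gorbunov, S. Horváth. Partially personalized federated learning: breaking the curse of data heterogeneity. arXiv:2305.18285, 2023.

[18] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[19] K. Novoselov, Y. Dorn, D. Dvinskikh, A. Gasnikov. The minimax complexity of federated optimization under interpolation: the role of oracle models. arXiv:2610.38354, 2026.

[20] K. Pillutla et al. Federated learning with partial model personalization. ICML, 2022.

[21] K. Singhal et al. Federated reconstruction: partially local federated learning. NeurIPS, 2021.

[22] M. Solodov, B. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.*, 1999.

[23] J. Spingarn. Applications of the method of partial inverses to convex programming: decomposition. *Math. Program.*, 1985.

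[24] A. Tyurin. Bridging the gap between homogeneous and heterogeneous asynchronous optimization is surprisingly difficult. arXiv:2609.17483, 2026.

[25] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[26] L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. *JMLR*, 2010.

[27] The power of memory: memory-computation tradeoffs in semi-amortized parametric optimization. arXiv:2612.17997, 2026.

## A Deferred proofs on bits and gradients

Call a loss $f$ *keyed to* $(\mathbf A,w^*)$ if

$$\nabla_2f(\theta,w)=a(\theta,w)\,\mathbf A(w-w^*)\quad\text{for some scalar } a(\theta,w)\in[1,2].$$

Let $Q$ be uniformly random. A *procedure* is a randomized rule, independent of $Q$, that picks points $(\theta_t,w_t)$ for $t=1,\dots,n+1$. It picks each point after seeing the answers of $f^Q$ at the earlier ones, and it may know $f$. Write

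$$\hat w_t=Qw_t,\qquad g_t=\nabla_2f(\theta_t,\hat w_t)+\sigma\xi_t,$$

where the $\xi_t\sim\mathcal N(0,\mathbf I/d)$ are independent. The oracle returns $Q^\top g_t$ together with the exact value and the exact gradient in $\theta$.

### A.1 Two lemmas

**Lemma 1.** *The run can be coupled with independent vectors $z_1,\dots,z_{n+1}\sim\mathcal N(0,\mathbf I/d)$, also independent of the noise, so that*

$$\hat w_t\in\operatorname{span}(z_1,\dots,z_t,g_1,\dots,g_{t-1})\quad\text{for all }t.$$

*Proof.* We sample $Q$ lazily. At each moment, $Q$ is fixed on a subspace $F$. Given the past, its restriction to $F^\perp$ is a uniform isometry onto $(QF)^\perp$.

If $w_t\notin F$, map the direction of its component in $F^\perp$ to the direction of the component of $z_t$ in $(QF)^\perp$, and enlarge $F$. This has the correct conditional law. It determines $\hat w_t$, and hence the value, the gradient in $\theta$, and $g_t$.

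If now $g_t\notin QF$, choose the preimage of the direction of its component in $(QF)^\perp$ uniformly on the unit sphere of $F^\perp$, and enlarge $F$ again. This determines $Q^\top g_t$. By induction, $QF\subseteq\operatorname{span}(z_1,\dots,z_t,g_1,\dots,g_t)$ after call $t$. ∎

The next lemma gives a spectrum on which no residual polynomial is small in geometric mean.

**Lemma 2.** *Let $\kappa\ge4$ and $K\ge n+2n^2\log_2\kappa$. For $k=1,\dots,K$, put*

$$t_k=\tfrac{\kappa+1}2+\tfrac{\kappa-1}2\cos\phi_k,\qquad \phi_k=\tfrac{(2k-1)\pi}{2K}.$$

*For every polynomial $r$ with $\deg r\le n$ and $r(0)=1$, there is a set $\mathcal G$ of $K-n$ indices such that*

$$\prod_{k\in\mathcal G}|r(1/t_k)|\ge(\rho^n/2)^{K-n}.$$

*Proof.* Write $r(1/t)=\prod_{i=1}^n(1-\omega_i/t)$ with $\omega_i\in\mathbb C$. Projecting $\omega_i$ onto $[1,\kappa]$ does not increase any $|t_k-\omega_i|$, so we may assume $\omega_i\in[1,\kappa]$.

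Let $a=(\kappa-1)/4$, and let $T_K$ be the Chebyshev polynomial. Then

$$P(t):=\prod_k(t-t_k)=2a^KT_K\Big(\frac{2t-\kappa-1}{\kappa-1}\Big),\qquad \prod_kt_k=|P(0)|\le2a^K\rho^{-K}.$$

Write $\omega_i=\frac{\kappa+1}2+2a\cos\phi$ with $\phi\in[0,\pi]$, and choose $k_i$ with $|\phi-\phi_{k_i}|\le\frac\pi{2K}$. We have

$$|\cos K\phi|=|\sin K(\phi-\phi_{k_i})|\ge\frac{2K}\pi|\phi-\phi_{k_i}|\ge\frac{K}{\pi a}|\omega_i-t_{k_i}|.$$

Since $\pi a\le\kappa$, this gives $\prod_{k\ne k_i}|\omega_i-t_k|\ge2a^K/\kappa$. The case $\omega_i=t_{k_i}$ follows by continuity. As $t_{k_i}\ge1$, we obtain

$$\prod_{k\ne k_i}|1-\omega_i/t_k|\ge\rho^K/\kappa.$$

Take any $\mathcal G$ of size $K-n$ that avoids every $k_i$. Restricting the last product to $\mathcal G$ drops $n-1$ factors, each at most $\kappa$. Therefore

$$\prod_{k\in\mathcal G}|r(1/t_k)|\ge(\rho^K\kappa^{-n})^n=\rho^{n(K-n)}(\rho/\kappa)^{n^2}.$$

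Finally, $\rho\ge1/3\ge1/\kappa$ and $\kappa^{-2n^2}\ge2^{-(K-n)}$. ∎

### A.2 Fast solves are exponentially unlikely

**Lemma 3.** *Under the conditions of Theorem 3, there are a symmetric $\mathbf A$ with spectrum in $[1/\kappa,1]$ and a unit vector $e$ with the following property. Suppose $\sigma=0$ and $f$ is keyed to $(\mathbf A,w^*)$, where $w^*$ is a nonzero multiple of $e$. Then every procedure satisfies, for all $\delta>0$,*

$$\mathbb P\Big(\min_t\|\hat w_t-w^*\|\le\delta\|w^*\|\Big)\le(8\delta\rho^{-n})^{(1-\alpha)d}.$$

*Proof.* Let $K=n+\lceil2n^2\alpha^{-1}\log_2\kappa\rceil$ and $d_0=\lfloor d/K\rfloor$. Our assumption on $d$ gives $d_0\ge16n^2/\alpha$. Split the coordinates into $K$ blocks of size $d_0$ and a remainder. On block $k$, let $\mathbf A=\mathbf I/t_k$ and let $e$ have squared norm $1/K$. On the remainder, let $\mathbf A=\mathbf I$ and $e=0$.

Let $Z$ be the span of the projections of $z_1,\dots,z_{n+1}$ onto the individual blocks and the remainder. This space is invariant under $\mathbf A$. Lemma 1 and induction give

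$$\hat w_t\in Z+\operatorname{span}(\mathbf Aw^*,\dots,\mathbf A^{t-1}w^*).$$

Thus $w^*-\hat w_t\in r(\mathbf A)w^*+Z$ for some polynomial $r$ with $\deg r\le n$ and $r(0)=1$.

Let $X_k\le1$ be the squared distance from the normalized $k$th block of $e$ to $Z$. The $X_k$ are independent with law $\mathrm{Beta}(u,v)$, where $u=\frac{d_0-n-1}2$ and $v=\frac{n+1}2$. By the AM–GM inequality and Lemma 2, simultaneously for all $t$,

$$\frac{\|\hat w_t-w^*\|^2}{\|w^*\|^2}\ge\frac1K\sum_{k\in\mathcal G}r(1/t_k)^2X_k\ge\frac{\rho^{2n}}{16}\Big(\prod_{k=1}^KX_k\Big)^{1/(K-n)}.$$

The right side does not depend on $r$. Also,

$$\mathbb EX_k^{-(u-1)}=\frac{\Gamma(u+v)}{\Gamma(u)\Gamma(v+1)}\le d_0^{\,v}.$$

Markov's inequality for $\prod_kX_k^{-(u-1)}$ bounds the probability in the lemma by

$$(4\delta\rho^{-n})^{H}d_0^{Kv},\qquad H=(K-n)(d_0-n-3).$$

Our parameters give $H\ge(1-\frac\alpha4)(1-\frac\alpha2)K(d_0+1)\ge(1-\alpha)d$. They also give $(n+1)\log_2d_0\le d_0$, so $d_0^{Kv}\le2^{d/2}\le2^H$. The probability is therefore at most $(8\delta\rho^{-n})^H$. This proves the claim when $8\delta\rho^{-n}\le1$, and otherwise the claim is trivial. ∎

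**Lemma 4.** *Let $f$ be keyed to $(\mathbf I/\kappa,w^*)$ with $w^*\neq0$. Suppose $1\le n\le\big(\frac{\kappa\sigma}{2\|w^*\|}\big)^2$ and $d\ge100(2n+1)$. Then every procedure satisfies*

$$\mathbb P\Big(\min_t\|\hat w_t-w^*\|\le\|w^*\|/8\Big)\le2^{-d/20}.$$

*Proof.* By Lemma 1 and induction, $\hat w_t$ lies in the span of the $z_i$ and of the vectors $\xi_i-a_iw^*/(\kappa\sigma)$ for $i\le n$, where $a_i\in[1,2]$. Let $\mathbf H$ have columns $\xi_1,\dots,\xi_n,z_1,\dots,z_{n+1}$. Then $\hat w_t=\mathbf Hx-\gamma w^*$ for some $x$ and $\gamma$ with

$$|\gamma|\,\|w^*\|\le\frac{2\sqrt n\|w^*\|}{\kappa\sigma}\|x\|\le\|x\|.$$

Let $\Pi$ project onto the orthogonal complement of $w^*$. For a standard Gaussian $k\times l$ matrix, each of the events $s_{\min}\le\sqrt k-\sqrt l-s$ and $s_{\max}\ge\sqrt k+\sqrt l+s$ has probability at most $e^{-s^2/2}$ [6]. Taking $s=\sqrt d/3$ shows that $\|\mathbf H\|\le2$ and $s_{\min}(\Pi\mathbf H)\ge\frac12$, except with probability $2e^{-d/18}\le2^{-d/20}$. On this event,

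$$\|\hat w_t\|\le3\|x\|\le6\|\Pi\hat w_t\|\le6\|\hat w_t-w^*\|.$$

Hence $\|w^*\|\le7\|\hat w_t-w^*\|$. ∎

### A.3 Proof of Theorem 3

Apply Lemma 3 to $f(w)=\frac12(w-e)^\top\mathbf A(w-e)$, counting the output as point $n+1$. Each fixed advice string defines a procedure. By a union bound, the success probability on $f^Q$ is at most $2^B(8\delta\rho^{-n})^{(1-\alpha)d}$. Requiring this to be at least $1/2$ gives the lower bound.

For the upper bound, the unit ball has a net of radius $3\cdot2^{-B/d}$ with at most $2^B$ points. The advice names the point nearest to the minimizer. Then $n$ steps of Chebyshev iteration multiply the distance by at most $2\rho^n$. ∎

## B Proof of Theorem 1

### B.1 The hard problem

Fix an integer $N\ge1$, numbers $\lambda>0$ and $0<\eta\le\frac1{8N}$, and orthonormal vectors $v_1,\dots,v_N\in\mathbb R^p$. For $y\in\mathbb R^p$, write $x_j=\langle v_j,y\rangle$ and $x_0=1$. For $0\le i\le N$, define the chain and the wall by

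$$c_m^i(y)=\sum_{1\le j\le i,\ j\equiv m\ (\mathrm{mod}\ 2)}(x_{j-1}-x_j-\eta)_+,$$

$$U^i(y)=\max\Big\{\max_{0\le k\le i}\big(\mathrm{TV}_k(y)-k\eta\big),\ 4\sqrt N\|y\|-4N\Big\},$$

where $\mathrm{TV}_k(y)=\sum_{j=1}^k|x_{j-1}-x_j|+|x_k|$. Combine and smooth them:

$$\Psi_m^i(y,s)=\max\{c_m^i(y),\ U^i(y)-1+s\},$$

$$\Phi_m^i(y,s)=\min_{y',s'}\Big\{\Psi_m^i(y',s')+\frac{\|y'-y\|^2}{2\lambda}+\frac{(s'-s)^2}2\Big\}.\tag{1}$$

Let $\mathbf A$ be symmetric with spectrum in $[1/\kappa_0,1]$, let $\|w^*\|=D_0$, and let $\nu\in[0,1]$. Put

$$q(w)=(w-w^*)^\top\mathbf A(w-w^*),\qquad s(w)=\sqrt{1+q(w)}-1,$$

$$f_m^i(\theta,w)=\Phi_m^i\big(\sqrt\lambda\,\theta,\,s(w)\big)+\tfrac12q(w)+\tfrac\nu2\|\theta\|^2.$$

The hard losses are $f_m=f_m^N$. The truncated loss $f_m^i$ involves only $v_1,\dots,v_i$. Call $w$ *open* if $s(w)<3$. An open point satisfies

$$\|w-w^*\|\le\delta D_0,\qquad \delta:=\sqrt{15\kappa_0}/D_0.\tag{2}$$

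**Lemma 5.** *Each $f_m$ is convex, $3$-smooth, $\frac1{\kappa_0}$-strongly convex in $w$, and keyed to $(\mathbf A,w^*)$. If $\nu=1/\kappa_0$, it is jointly $\frac1{\kappa_0}$-strongly convex. For every $\theta$, it is minimized at $w=w^*$.*

*Proof.* The map $(\theta,s)\mapsto\Phi_m^N(\sqrt\lambda\theta,s)$ is a Moreau envelope with parameter $1$, so it is convex and $1$-smooth. Like $\Psi_m^N$, it is nondecreasing and $1$-Lipschitz in $s$. The function $s(w)$ is convex, $1$-Lipschitz and $1$-smooth. The composition is therefore convex and $2$-smooth. The quadratic terms add at most $1$ to the smoothness and supply the strong convexity. Moreover,

$$\nabla_2f_m=\Big(1+\frac{\partial_s\Phi_m^N}{\sqrt{1+q}}\Big)\mathbf A(w-w^*),$$

which proves the remaining claims. ∎

Let $P_i$ project onto the orthogonal complement of $v_1,\dots,v_i$, and put $\zeta=\eta/(8\sqrt N)$. Call $y$ *$i$-blind* if $|\langle v_j,y\rangle|\le\zeta\|P_iy\|$ for all $j>i$.

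**Lemma 6.** *Let $y$ be $i$-blind and $s\ge0$. If $s\ge3$ or $i+1\not\equiv m\pmod 2$, then $\Phi_m^N$ and $\Phi_m^i$ have the same value and gradient at $(y,s)$.*

*Proof.* Both functions are differentiable and $\Phi_m^N\ge\Phi_m^i$ everywhere, so equality of values implies equality of gradients. Let $(y',s')$ be the minimizer in (1) for index $i$. It suffices to show that $\Psi_m^N(y',s')=\Psi_m^i(y',s')$.

Since $\Psi_m^i$ is $1$-Lipschitz in $s$, we have $s'\ge s-1$. The minimizer is unique, so it is fixed by every orthogonal map that fixes $v_1,\dots,v_i$ and $y$. Hence $P_iy'$ is a multiple of $P_iy$, and $y'$ is $i$-blind. In the rest of the proof, all quantities are evaluated at $y'$.

Suppose $\|y'\|\ge4\sqrt N$. We have $c_m^N\le\mathrm{TV}_N$ and $\mathrm{TV}_k\le1+2\sqrt N\|y'\|$. The radial term $4\sqrt N\|y'\|-4N$ therefore exceeds every $\mathrm{TV}_k$ by at least $3$. Since $s'\ge-1$, both functions equal the radial term plus $s'-1$.

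Suppose instead that $\|y'\|<4\sqrt N$. Then $|x_j|\le\eta/2$ for $j>i$. For $k>i$,

$$\mathrm{TV}_k\le\mathrm{TV}_i+2\sum_{i<j\le k}|x_j|\le\mathrm{TV}_i+(k-i)\eta,$$

so $U^N=U^i$. All chain terms with $j\ge i+2$ vanish. If $i+1\not\equiv m$, this gives $c_m^N=c_m^i$, and we are done. If $s\ge3$, then

$$U^N-1+s'\ge\mathrm{TV}_N-N\eta+1\ge c_m^N\ge c_m^i,$$

so both maxima are attained by their common second term. ∎

### B.2 Only long rounds make progress

Draw the frame $(v_j)$ and the matrix $Q$ independently and uniformly. Run the algorithm on $f^Q$, with the oracle of Appendix A. A call at $(\theta,w)$ is *open* if $Qw$ is open. In Section B.3 we will choose $n$ and $E$ so that the following holds.

> **(K)** For every frame, every procedure has probability at most $2^{-E}$ of making an open call among its first $n$ calls. Moreover, $E\ge11B+2\log_2W+14$.

**Lemma 7.** *Under (K), with probability at least $4/5$, no session makes an open call among its first $n$ calls.*

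*Proof.* Fix the frame. Let $\pi_a(Q,J,S)$ be the probability that session $a$, on message $(J,S)$, makes such a call. This probability is over the session's own randomness and noise. For every fixed message, (K) gives $\mathbb E_Q\pi_a\le2^{-E}$.

Let $\mathcal E$ be the set of pairs $(Q,\mathbf J)$ for which $\pi_a(Q,J_a,S)>\frac1{10W}$ for some session $a$ and some $S\in\{0,1\}^B$. Under the product of the marginal laws of $Q$ and $\mathbf J$, Markov's inequality and a union bound give $\mathcal E$ probability at most $10W^22^{B-E}$. Data processing for relative entropy now gives, under the true law,

$$B\ge I(Q;\mathbf J)\ge\mathbb P(\mathcal E)\big(E-B-\log_2(10W^2)\big)-1.$$

Hence $\mathbb P(\mathcal E)\le1/10$.

The randomness of session $a$ is independent of $(Q,J_a,S_a)$. So the probability that it makes an early open call while $\pi_a(Q,J_a,S_a)\le\frac1{10W}$ is at most $\frac1{10W}$. Summing over sessions and adding $\mathbb P(\mathcal E)$ proves the lemma. ∎

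Call a round *long* if one of its sessions makes more than $n$ calls.

**Lemma 8.** *Assume (K) and $p\ge N+2\zeta^{-2}\log(40NW^2)$. With probability at least $7/10$, either there are at least $N$ long rounds, or $y=\sqrt\lambda\hat\theta$ satisfies*

$$\|y\|>4\sqrt N\quad\text{or}\quad|\langle v_N,y\rangle|\le\eta/2.\tag{3}$$

*Proof.* We define a simulated run with the same $Q$, randomness and noise. Consider a round preceded by $\ell$ long rounds. A call by client $m$ gets index $\ell+1$ if it comes after the first $n$ calls of its session and $m\equiv\ell+1\pmod2$. Otherwise it gets index $\ell$. The index of the output is the total number of long rounds. All indices are capped at $N$. A call with index $i$ is answered using $f_m^i$ in place of $f_m$.

Fix $Q$, the randomness and the noise. A call with index $i$ depends only on earlier rounds and on its own session, and all those answers have index at most $i$. So the event that a given call occurs with index $i$, and its location on that event, are determined by $v_1,\dots,v_i$. The same holds for the output.

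Given $v_1,\dots,v_i$, each later $v_j$ is uniform on the unit sphere of a space of dimension $p-i$. The spherical cap bound [2] gives, for fixed $y$,

$$\mathbb P\big(|\langle v_j,y\rangle|>\zeta\|P_iy\|\big)\le2e^{-(p-N)\zeta^2/2}.$$

There are at most $W^2+1$ points. Thus, with probability at least $9/10$, every simulated point $\sqrt\lambda\theta$ with index $i$ is $i$-blind.

Intersect this event with the event of Lemma 7 for the real run. We claim that the two runs then coincide, by induction over calls. A call among the first $n$ of its session is not open. A later call has index $N$, or an index $i$ with $i+1\not\equiv m$. In every case the two answers agree, trivially for index $N$ and by Lemma 6 otherwise.

If there are fewer than $N$ long rounds, the output is therefore $i$-blind for some $i<N$. This implies (3). ∎

### B.3 Choice of parameters

We work with smoothness $3$, radius $D_0$, accuracy $\varepsilon_0$ and noise level $\sigma_0$, where

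$$3D_0^2/\varepsilon_0=\Lambda,\qquad \sigma_0D_0/\varepsilon_0=\sigma D/\varepsilon.$$

The rescaling $f(x)\mapsto\frac{LD^2}{3D_0^2}f(D_0x/D)$ turns these into $L,D,\varepsilon,\sigma$. It turns strong convexity $1/\kappa_0$ into $L/(3\kappa_0)$, so we take $\kappa_0=\kappa/3\ge4$ in Settings II and III.

**The chain in Settings I and II.** Take

$$\varepsilon_0=\tfrac15,\quad D_0^2=\tfrac\Lambda{15},\quad N=\lfloor D_0/2\rfloor,\quad\lambda=\tfrac1{4N},\quad\eta=\tfrac1{8N},\quad\nu=0.$$

At $y=\sum_jv_j$ we have $c_m^N=0$ and $U^N=1$. All losses are nonnegative and vanish at $(\theta^*,w^*)$, where $\theta^*=y/\sqrt\lambda$ has norm $2N\le D_0$. So Assumptions 1 and 2 hold, and $\min\varphi=0$.

Let $y=\sqrt\lambda\hat\theta$ satisfy (3). The function $c_m^N$ is $\sqrt N$-Lipschitz, so $\Phi_m^N(y,0)\ge c_m^N(y)-\lambda N/2$. If $|x_N|\le\eta/2$, telescoping gives

$$\varphi(\hat\theta)\ge\tfrac12(1-x_N-N\eta)-\tfrac18\ge\tfrac14.$$

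If $\|y\|>4\sqrt N$, the radial term gives $\Phi_m^N(y,0)\ge12N-1-8N\lambda-\frac12>1$. In both cases the error exceeds $\varepsilon_0$.

**The chain in Setting III.** Take

$$D_0^2=\kappa_0\Lambda^{1/8},\quad\varepsilon_0=\kappa\Lambda^{-7/8},\quad\lambda=\kappa_0^{-1/2},\quad\nu=\lambda^2,\quad N=\Big\lfloor\frac{\log\Lambda}{128\lambda}\Big\rfloor,\quad\eta=\frac{e^{-4\lambda N}}{8N}.$$

Let $e_m$ be the Moreau envelope of $c_m^N$ with parameter $\lambda$. The links of one client involve disjoint coordinates. With $y=\sqrt\lambda\theta$, we therefore have

$$\varphi(\theta)\ge G(y):=\tfrac12(e_1+e_2)(y)+\tfrac\lambda2\|y\|^2=\tfrac12\sum_{j=1}^Nh_j(x_{j-1}-x_j-\eta)+\tfrac\lambda2\|y\|^2.$$

Here $h_j(0)=0$, $h_1'(t)=\min\{1,t_+/\lambda\}$, and $h_j'(t)=\min\{1,t_+/(2\lambda)\}$ for $j\ge2$.

The unique minimizer $y^*$ of $G$ lies in the span of the $v_j$. Its coordinates satisfy $1\ge x_1\ge\dots\ge x_N\ge0$, because neither clipping to $[0,1]$ nor then taking running minima increases $G$.

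The proximal map of $c_m^N$ moves linked coordinates toward each other without crossing, so it preserves this order. At an ordered point of the span, $U^N=1$ and hence $\Psi_m^N(\cdot,0)=c_m^N$. It follows that $\Phi_m^N(y^*,0)=e_m(y^*)$. Thus $\theta^*=y^*/\sqrt\lambda$ minimizes $\varphi$, with value $G(y^*)$. Since $\frac\nu2\|\theta^*\|^2\le G(0)\le\frac12$, we also have $\|\theta^*\|\le D_0$.

Next we bound the last coordinate of $y^*$ from below. Put $\Sigma_j=\sum_{k\ge j}x_k$ and $Y_j=x_j+2\lambda\Sigma_j$. Stationarity gives

$$h_j'(x_{j-1}-x_j-\eta)=2\lambda\Sigma_j.$$

If $Y_j<1$, this derivative is below $1$, so $x_{j-1}\le x_j+\eta+4\lambda^2\Sigma_j$. Using $\lambda\le\frac12$, we then get

$$Y_{j-1}=(1+2\lambda)x_{j-1}+2\lambda\Sigma_j\le(1+4\lambda)(Y_j+\eta).$$

Also $Y_N\le2x_N$. If $e^{4\lambda N}(2x_N+N\eta)<1$, backward induction would give $Y_0<1$, which contradicts $x_0=1$. Hence $x_N\ge\frac7{16}e^{-4\lambda N}$.

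Since $\|y^*\|\le\sqrt N$, every $y$ satisfying (3) is at distance at least $\frac13e^{-4\lambda N}$ from $y^*$. By strong convexity of $G$, its error is at least

$$\frac\lambda{18}e^{-8\lambda N}\ge\frac{\kappa^{-1/2}\Lambda^{-1/16}}{18}>\kappa^{-1/2}\Lambda^{-1/8}\ge\varepsilon_0,$$

where we used $\Lambda\ge\max\{C,\kappa^2\}$.

**The lock.** We use (2) together with Lemma 3 for $\alpha=\frac12$, or with Lemma 4. Both are applied with condition number $\kappa_0$. For $\kappa_0\ge4$ we have $\log(1/\rho)\le3/\sqrt{\kappa_0}$.

- *Setting I, exact oracle.* Choose $\kappa_0$ so that $\delta=1/64$, and let $n=\lfloor\sqrt{\kappa_0}/5\rfloor=\Theta(\sqrt\Lambda)$. Then $8\delta\rho^{-n}\le\frac14$, so Lemma 3 gives $E=d$.
- *Setting I, noisy oracle.* Choose $\kappa_0=D_0^2/960$, so that $\delta=1/8$. Let $\mathbf A=\mathbf I/\kappa_0$ and $n=\lfloor(\sigma_0D_0/1920)^2\rfloor$. Lemma 4 gives $E=d/20$. In Setting I we use whichever of these two locks has the larger $n$.
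- *Settings II and III.* Here $\delta^2=75\kappa/\Lambda$ and $\delta^2=15\Lambda^{-1/8}$, respectively. In both cases $\delta\le9\Lambda^{-1/16}$. Let $n=\lfloor\sqrt{\kappa_0}\log\Lambda/96\rfloor$. Then $8\delta\rho^{-n}\le72\Lambda^{-1/32}\le\Lambda^{-1/64}$, so Lemma 3 gives $E=\frac d{128}\log_2\Lambda$.

In every setting, $N=\Theta(R_*)$, $n=\Theta(\tau_*)$ and $E=\Theta(B_*)$, while $1/\zeta$ is at most polynomial in $\Lambda$. The hypotheses of Theorem 1 therefore imply (K) and the dimension conditions of Lemmas 3, 4 and 8. Lemma 8 gives the conclusion with probability $7/10$ over the random problem and the run. By averaging, it holds with that probability for some fixed frame and some fixed $Q$. ∎

## C Upper bounds

### C.1 The local solver

The following estimate is standard. We include its proof because we need it at a random comparison point.

**Lemma 9.** *Let $h$ be convex and $L$-smooth, let $\psi$ be convex, and let $\beta\ge4L$. Put $\xi_i=G_i-\nabla h(y_i)$ and*

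$$\Omega_k(x)=\sum_{i\le k}i\big[h(y_i)+\langle G_i,x-y_i\rangle+\psi(x)\big]+\frac\beta2\|x-x_0\|^2.$$

*Then Algorithm 2 satisfies*

$$a_\tau(h+\psi)(x_\tau)\le\min\Omega_\tau+\sum_{k\le\tau}\Big(\frac{k^2\|\xi_k\|^2}\beta-k\langle\xi_k,u_{k-1}-y_k\rangle\Big).$$

*The last sum has expectation at most $\sigma^2\tau^3/\beta$.*

*Proof.* Let $\Delta=u_k-u_{k-1}$ and $l_k=h(y_k)+\langle\nabla h(y_k),u_k-y_k\rangle+\psi(u_k)$. We have $x_k-y_k=k\Delta/a_k$ and $Lk^2/(2a_k)\le\beta/4$. Smoothness and convexity give

$$a_k(h+\psi)(x_k)\le a_{k-1}(h+\psi)(x_{k-1})+kl_k+\tfrac\beta4\|\Delta\|^2.\tag{4}$$

Strong convexity of $\Omega_{k-1}$ gives

$$\min\Omega_k\ge\min\Omega_{k-1}+\tfrac\beta2\|\Delta\|^2+kl_k+k\langle\xi_k,u_k-y_k\rangle.$$

Subtract, use $-k\langle\xi_k,\Delta\rangle-\frac\beta4\|\Delta\|^2\le k^2\|\xi_k\|^2/\beta$, and sum over $k$. The inner products in the resulting sum have mean zero. ∎

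### C.2 Proof of Theorem 2

In both methods, replacing $f$ by $f^Q$ multiplies the private iterates by $Q^\top$ and changes no message. Both are therefore $0$-stateless.

**Setting I.** Fix a session and drop its indices. Let $\gamma=Rb$, $x^*=(\theta^*,w_m^*)$, $x_\tau=(\theta,w)$, and $e=f_m(x_\tau)-f_m(x^*)$. By Assumption 2, $e\ge0$. Evaluating $\Omega_\tau$ at $(z-g,w_m^*)$ gives

$$\frac{\min\Omega_\tau}{a_\tau}\le\frac1{a_\tau}\sum_kk\big[f_m(y_k)+\langle G_k,x^*-y_k\rangle\big]+\gamma\langle g,z-g-\theta^*\rangle+\frac\gamma2\|g\|^2+\frac{bD^2}2.$$

The first term has expectation at most $f_m(x^*)$. The next two sum to $\frac\gamma2(\|z-\theta^*\|^2-\|z-g-\theta^*\|^2)$. Our choice of $\beta$ gives $\sigma^2\tau^3/\beta\le\beta D^2/2$. Conditionally on $z$, Lemma 9 thus yields

$$\mathbb E\Big[\frac2\gamma e+\Big(1-\frac1R\Big)\|\theta-z\|^2+\|z-g-\theta^*\|^2\Big]\le\|z-\theta^*\|^2+\frac{2D^2}R.\tag{5}$$

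Stack the clients' vectors and use the norm $\|z\|^2=\frac1M\sum_m\|z_m\|^2$. Let $P$ be the orthogonal projection that replaces each block by the average, and let $P^\perp=\mathbf I-P$. The server update reads

$$z^{r+1}-\theta^*=P(z^r-g^r-\theta^*)+P^\perp(z^r-\theta^r).\tag{6}$$

Hence $\|z^{r+1}-\theta^*\|^2\le\|z^r-g^r-\theta^*\|^2+\|z^r-\theta^r\|^2$. Let $\bar e^r$ be the average of $e$ over clients in round $r$, and put

$$V_r=\mathbb E\Big[\|z^r-\theta^*\|^2+\frac2\gamma\sum_{j<r}\bar e^j\Big].$$

All terms in (5) are nonnegative, so $V_{r+1}\le\frac R{R-1}\big(V_r+\frac{2D^2}R\big)$. Since $V_0\le D^2$ and $(\frac R{R-1})^R\le4$, we get $V_R\le12D^2$.

Let $(\tilde\theta_m,\tilde w_m)$ be the average over rounds of client $m$'s final iterates. This point is used only in the analysis. Convexity gives

$$\mathbb E\,\frac1M\sum_m\big(f_m(\tilde\theta_m,\tilde w_m)-\min f_m\big)\le\frac{\gamma V_R}{2R}\le6bD^2.$$

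Applying $P^\perp$ to (6) and telescoping gives $P^\perp\tilde\theta=-P^\perp z^R/R$. Therefore

$$\mathbb E\,\frac1M\sum_m\|\tilde\theta_m-\hat\theta\|^2\le\frac{12D^2}{R^2}.$$

Smoothness and $\|\nabla f_m\|^2\le2L(f_m-\min f_m)$ imply

$$f_m(\hat\theta,\tilde w_m)-\min f_m\le2\big(f_m(\tilde\theta_m,\tilde w_m)-\min f_m\big)+L\|\hat\theta-\tilde\theta_m\|^2.$$

The expected error is thus at most $12bD^2+12LD^2/R^2$. The bound $b\le8L/\tau^2+2\sqrt2\,\sigma/(D\sqrt\tau)$ completes this case.

**Settings II and III.** Each $\varphi_m$ is convex and $L$-smooth, with gradient $\nabla_1f_m(\theta,w_m^*(\theta))$. The minimizer $w_m^*(\theta)$ is $\kappa$-Lipschitz in $\theta$, so its norm is at most $3\kappa D$ when $\|\theta\|\le D$.

Started from $w=0$, Nesterov's method [18] comes within $3\kappa D\sqrt{2\kappa}\,e^{-\tau/(2\sqrt\kappa)}$ of $w_m^*(\theta)$ in $\tau$ steps. With $\tau=O(\sqrt\kappa\log\Lambda)$, one round therefore computes a vector $\tilde g(\theta)$ within $LD/\Lambda^3$ of $\nabla\varphi(\theta)$.

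We use the following result of [8]. Suppose that, on a closed convex set containing $\theta^*$,

$$0\le\varphi(\theta')-\tilde\varphi(\theta)-\langle\tilde g(\theta),\theta'-\theta\rangle\le\tfrac L2\|\theta'-\theta\|^2+\chi.$$

Then $R$ steps of the fast gradient method, which use only $\tilde g$ on that set, give error $O(L\|\theta^0-\theta^*\|^2/R^2+R\chi)$.

On the ball of radius $D$, the hypothesis holds with $\chi=4\varepsilon/\Lambda^2$ and $\tilde\varphi=\varphi-\chi/2$. In Setting II, $R=O(\sqrt\Lambda)$ rounds suffice. In Setting III, $\varphi$ is $\mu$-strongly convex. A run of $O(\sqrt\kappa)$ rounds then halves the error up to an additive $O(\sqrt\kappa\chi)$, and $O(\log\Lambda)$ restarts suffice. ∎

### C.3 Proof of Corollary 1

The upper bounds follow from Theorem 2 and Markov's inequality, together with the fact that $\hat\theta=0$ has error at most $LD^2/2$.

If the time is below $c^2R_*\tau_*$, the second alternative of Theorem 1 is impossible, so the error exceeds $\varepsilon$ with probability at least $2/3$. For the last claim, take $\varepsilon$ to be a small enough constant multiple of the displayed rate. Then $\Lambda\ge C$, and either $R<cR_*$ or $\tau<c\tau_*$. Theorem 1 again applies. ∎

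### C.4 Proof of Proposition 1

The function $h=\frac1M\sum_mf_m(\theta,w_m)$ is $L$-smooth for the squared norm $\|\theta\|^2+\frac1M\sum_m\|w_m\|^2$. In Setting III it is also $\mu$-strongly convex. One call per client gives its gradient with variance at most $\sigma^2$.

Run Algorithm 2 on $h$ for $k$ steps from $x_0=0$, with $\psi=0$ and $\beta=\max\{4L,\sigma\sqrt{2k^3}/D\}$. By Lemma 9, the expected error is $O(LD^2/k^2+\sigma D/\sqrt k)$. In Setting III, restart every $O(\sqrt\kappa)$ steps. This proves claim 1. If all losses are equal, one client can run the same method on its own loss in a single session, which proves claim 2.

For claim 3, let $\sigma=0$ and $\beta=4L$, so that $u_k=u_{k-1}-kG_k/\beta$. By (4), a step from any state does not increase

$$V_k=a_k(h(x_k)-\min h)+\tfrac\beta2\|u_k-x^*\|^2.$$

After each step, round $x_k$ and $u_k$ to accuracy $e=D/\Lambda^2$. The function $\sqrt{h-\min h}$ is $\sqrt{L/2}$-Lipschitz, so rounding increases $\sqrt{V_k}$ by at most $2k\sqrt L\,e$. Hence

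$$\sqrt{h(x_k)-\min h}\le\frac{2\sqrt L\,\|x_0-x^*\|}k+3k\sqrt L\,e.$$

For $k=O(\sqrt\Lambda)$, the last term is $O(\sqrt\varepsilon/\Lambda)$, so the rates are unchanged, with or without restarts. The iterates have norm $O(D)$, and each block has Euclidean norm $O(\sqrt MD)$. The rounded shared and private blocks of one client therefore fit in $O(d\log(M\Lambda))$ bits, which we use as the state $S$. ∎
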